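# Which Equilibria Survive Fast Learning? Critical Regret Exponents in Repeated Games with Noisy Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crippa, Gur and Light showed that in a repeated game, sub-linear regret against dynamic benchmarks rules out no coarse correlated equilibrium. We determine how far this holds when a regret rate is imposed. We consider finite games with noisy payoffs and bandit feedback. Against every adaptive adversary, each policy must guarantee regret $T^{\alpha+o(1)}$ with probability tending to one, relative to benchmarks with $T^{o(1)}$ action changes. For every $\alpha\in[1/2,1)$, the possible limits of play form an explicit face of the polytope of coarse correlated equilibria. This face is the whole polytope for $\alpha\ge 2/3$. It can change only at the exponents $n/(2n-1)=2/3,\,3/5,\,4/7,\dots$, and each of these is critical in some game. Allowing the benchmark one action change can shrink the face, while further changes, up to $T^{o(1)}$, have no effect. In a noisy second-price auction with fixed, distinct values, the price of anarchy drops to one as $\alpha$ falls below $2/3$.

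## 1 Introduction

### 1.1 Motivation

A platform that hosts learning algorithms often knows little about them beyond their worst-case guarantees. What do these guarantees imply about play? The classical answer is that no-regret play approaches the set of coarse correlated equilibria, or Hannan set.

Crippa, Gur and Light (2025), henceforth CGL, ask whether a stronger guarantee gives a sharper prediction. They let the benchmark change its action $C_T=o(T)$ times and find that, in a fixed game, it does not. The closure of the set of limits of play is the Hannan set for every such budget (their Proposition 1 and Theorem 1). The price of anarchy is therefore unchanged as well (their Corollary 1).

These results concern deterministic payoffs and ask only for $o(T)$ regret. In the marketplaces that motivate them, payoffs are noisy, and standard algorithms guarantee regret close to $\sqrt T$ for small budgets. We show that noise and a regret rate together change the answer, and we compute the new one.

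### 1.2 An equilibrium that fast learners cannot sustain

**Example 1 (Joint adoption).** Each of $N\ge2$ firms either adopts a standard (action 1) or does not (action 0). Payoffs are Bernoulli, with mean $2/3$ if all firms adopt and $1/3$ otherwise. Universal non-adoption is a Nash equilibrium.

An informal calculation shows when this equilibrium is compatible with worst-case regret $g$. A firm that does not adopt must rule out that adoption is better by $g/T$. This takes $(T/g)^2$ samples, so the firm experiments at rate $T/g^2$. The firms cannot take turns, since an adversary would exploit the periods in which a firm is not experimenting. Thus all $N-1$ rivals of a firm adopt at once in about $T(T/g^2)^{N-1}$ periods, and the firm accumulates regret in those periods. This number is at most $g$ only if
$$g\ge T^{N/(2N-1)}.$$
In §4.2 we confirm that $N/(2N-1)$ is the exact critical exponent.

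### 1.3 Main contributions

**Equilibrium analysis.** We assign to each outcome of a finite game a *depth* $n\in\{1,2,\dots,\infty\}$. When payoffs are noisy and all players guarantee regret $g=T^\alpha$ against every adversary, an outcome of finite depth $n$ is played at most $g^{2-1/n}T^{o(1)}$ times (Theorem 1). This holds even for policies designed jointly, with knowledge of the game. For budgets $C_T=T^{o(1)}$, every equilibrium that this bound does not exclude can be reached (Theorems 2 and 3).

**The role of the benchmark.** At a fixed rate, the attainable set depends on whether the benchmark may change its action at all. We give a $3\times3$ game with an equilibrium that is attainable at exponent $1/2$ for static benchmarks, but requires exponent $4/7$ when one change is allowed.

**Welfare analysis.** The characterization determines worst-case welfare. In noisy second-price auctions with fixed, distinct values, any exponent below $2/3$ forces efficiency, with no restriction on overbidding.

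## 2 Literature Review

**Limits of no-regret play.** The closest results are those of Monnot and Piliouras (2017), who sustain arbitrary coarse correlated equilibria by no-regret play, and of CGL. Our construction uses their trigger structure: follow a schedule, and switch to a safe algorithm when a test fails. The new difficulty is that one player's test creates regret for the others.

**Selection by learning algorithms.** Sharper predictions are known for particular families, including mean-based bidders (Feng et al. 2021) and regularized learners (Giannou et al. 2021). Kolumbus and Nisan (2022) relate mean-based learning to a refinement of the Hannan set based on weak dominance. We assume only a regret guarantee. A recent preprint (arXiv:2612.39646) also links experimentation to equilibrium selection; we have not been able to compare its results with ours in detail.

**Refinements and techniques.** Refining equilibria through trembles goes back to Selten (1975), and to Myerson (1986) and Dhillon and Mertens (1996) for correlated play. Here the trembles and their sizes are consequences of the regret bound. We use linear duality for equilibrium constraints as in Nau and McCardle (1990), and change of measure and importance weighting as in Auer et al. (2002). The exponent $2/3$ is familiar from single-agent learning with costly observations (Bartók et al. 2014). In our setting the cost of an observation falls on another player.

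## 3 Model

### 3.1 Primitives and notations

There are $N\ge 2$ players with finite action sets $A^i$, $|A^i|\ge2$, and $A=\prod_iA^i$. The stage game is fixed and the horizon $T$ is known. At outcome $a$, player $i$ receives a random payoff in $[0,1]$ with mean $u^i(a)$. Given the outcome, payoffs are independent across players and of the past. The game is *noisy* if all these payoff distributions have variance at least some $v>0$.

A policy specifies, for each $T$, a map from the player's own past actions and payoffs to a mixed action. Players randomize independently. We write $\hat\delta_T=\frac1T\sum_t\delta_{a_t}$ for the empirical distribution of play and $\bar\delta_T=\mathbb E\hat\delta_T$. The letter $\kappa$ denotes positive constants that do not depend on $T$ or on the adversary and may change between occurrences.

A *deviation* is a pair $(i,z)$ with $z\in A^i$. Its gain is $r^i_z(a)=u^i(z,a^{-i})-u^i(a)$, extended linearly to $\Delta(A)$. The Hannan set is
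$$\mathcal H=\{q\in\Delta(A): r^i_z(q)\le0\text{ for all }(i,z)\}.$$
Let $Z^i$ be the set of actions $z$ with $r^i_z(q)=0$ for all $q\in\mathcal H$. We call the corresponding deviations *binding*.

### 3.2 Dynamic benchmark consistency with a rate

An *adversary* $\sigma$ chooses in each period a vector $y_t\in[0,1]^{A^i}$, using its own randomization and the player's past actions. The player receives and observes $y_t(a^i_t)$. Let $\mathcal S(C_T)$ be the set of action sequences with at most $C_T$ changes, and let $\mathrm{Reg}_T(x)=\sum_t\big(y_t(x_t)-y_t(a^i_t)\big)$.

**Definition 1.** A policy is *$(C,\alpha)$-consistent* if, for every $\varepsilon>0$,
$$\sup_\sigma\ \mathbb P\Big(\max_{x\in\mathcal S(C_T)}\mathrm{Reg}_T(x)>T^{\alpha+\varepsilon}\Big)\to0 .$$
It is *$(C,\alpha)$-consistent in mean* if $\sup_\sigma\max_{x\in\mathcal S(C_T)}\mathbb E\,\mathrm{Reg}_T(x)\le T^{\alpha+o(1)}$. A distribution is *$(C,\alpha)$-attainable* if it is a limit point of $\bar\delta_T$ under some profile of $(C,\alpha)$-consistent policies.

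The second notion adds a rate to CGL's main definition, imposed for all payoff functions and all opponents. The first uses realized regret, as does their almost-sure definition. We use the following consequence of Audibert and Bubeck (2010, Theorem 22).

**Fact 1.** *For every $T\ge2$, every horizon at most $T$ and every budget $C_T$, there is a policy with the following guarantee. Against every adversary, its regret relative to all of $\mathcal S(C_T)$ is at most $\kappa\sqrt{(C_T+1)T}\log T$ with probability at least $1-T^{-2}$.*

We distinguish the *static regime*, $C\equiv0$, from the *dynamic regime*, $C_T\ge1$ for all $T$.

### 3.3 Depth and a hierarchy of equilibria

In the static regime, call $(i,z)$ *monitored* if $z\in Z^i$. In the dynamic regime, call it monitored if $Z^i\neq\emptyset$. This is the only difference between the two regimes in the definition below.

A *tremble* from $a$ is an outcome $b\ne a$ such that $(i,b^i)$ is monitored for every $i$ in $J=\{i:b^i\ne a^i\}$. Its $|J|+1$ *items* are the outcome $b$ and the deviations $(i,b^i)$, $i\in J$.

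**Definition 2 (Depth).** Let $E_1=\emptyset$ and, for $m\ge 1$,
$$\mathcal F_m=\{q\in\mathcal H:q(E_m)=0\}.$$
The *depth* $n(a)$ of an outcome is the least $m$ such that $q(a)=0$ throughout $\mathcal F_m$. The depth $n(i,z)$ of a deviation is the least $m$ such that $r^i_z=0$ throughout $\mathcal F_m$. The depth is $\infty$ if there is no such $m$.

For $m\ge2$, an outcome belongs to $E_m$, and is *exposed at level $m$*, if it has a tremble in which

1. at most one item has depth greater than one, and
2. every item has depth at most $m/(|J|+1)$.

The set $E_m$ depends only on the sets $\mathcal F_l$ with $l\le m/2$, so the recursion is well defined. It produces faces $\mathcal H=\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$, which stabilize at a face $\mathcal F_\infty$. Finally, put
$$\alpha_m=\frac{m+1}{2m+1},\qquad\alpha_\infty=\frac12,\qquad m(\alpha)=\min\{m\in\{1,2,\dots,\infty\}:\alpha_m\le\alpha\}.$$

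### 3.4 Discussion

If some equilibrium satisfies all incentive constraints strictly, then nothing is monitored and $\mathcal F_\infty=\mathcal H$. The hierarchy thus concerns games with binding deviations. These include truthful mechanisms, since a weakly dominant action is always binding.

Noise is essential. Without it, CGL's conclusion holds even at the square-root rate, as we prove in Appendix C.

**Proposition 1.** *Suppose payoffs are deterministic and $C_T<T$. Every $q\in\mathcal H$ is the limit of $\bar\delta_T$ under policies whose regret against every adversary is at most $\kappa\sqrt{(C_T+1)T}\log T$ with probability at least $1-\kappa T^{-2}$.*

## 4 Characterizing the attainable distributions of play

### 4.1 Necessary and sufficient conditions

In each statement, depths and faces are those of the regime of $C$.

**Theorem 1 (Necessary conditions).** *Let the game be noisy, let $\alpha\in[1/2,1)$, and let all policies be $(C,\alpha)$-consistent.*

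1. *For every $\varepsilon>0$, an outcome of finite depth $n$ is played at most $T^{\alpha(2-1/n)+\varepsilon}$ times, with probability tending to one.*
2. *The distance from $\hat\delta_T$ to $\mathcal F_{m(\alpha)}$ tends to zero in probability.*

*If the policies are only consistent in mean, then part 1 holds for the static depths, and $\bar\delta_T$ approaches the static face $\mathcal F_{m(\alpha)}$.*

**Main ideas of the proof.** The full proof is in Appendix A. Duality gives a weighted sum of the players' gains that is non-negative at every outcome. Hence no player can build a large negative regret against a binding action. If she neglected such an action for long, we could raise its payoff imperceptibly and violate someone's guarantee. She must therefore experiment in most periods. Independent experiments coincide, so frequent play of an outcome forces play of its trembles. Iterating this argument gives the depths. ∎

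Applying Theorem 1 to the policies of Fact 1, with $C\equiv0$ or $C\equiv1$, shows that $\mathcal F_\infty\ne\emptyset$ in both regimes.

**Theorem 2 (Sufficient conditions).** *Let the game be noisy, let $C_T\le T^c$ for some $c<1$ and all large $T$, and let $q^*\in\mathcal F_m$ with $m\in\{1,2,\dots,\infty\}$. There is a profile of policies under which $\hat\delta_T\to q^*$ in probability, and in which each policy satisfies*
$$\max_{x\in\mathcal S(C_T)}\mathrm{Reg}_T(x)\le\kappa\,T^{\alpha_m}(C_T+1)^{1-\alpha_m}\log^6T$$
*against every adversary, with probability at least $1-\kappa T^{-2}$.*

**Main ideas of the proof.** The full proof is in Appendix B. Simply adding experiments to a schedule for $q^*$ can cause too much regret. We first mix $q^*$ with small amounts of each larger face. We then invert the effect of experimentation, finding a schedule whose distribution *after* the experiments is exactly this mixture. The definition of depth ensures that the inverse has non-negative entries. Unmonitored deviations are covered by a short opening phase that builds a reserve of negative regret. ∎

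**Theorem 3 (Characterization).** *Let the game be noisy and $\alpha\in[1/2,1)$. Suppose that $C\equiv0$ or $1\le C_T\le T^{o(1)}$. The set of $(C,\alpha)$-attainable distributions is $\mathcal F_{m(\alpha)}$. For $C\equiv0$, the same holds for consistency in mean.*

*Proof.* Theorem 1 and the convexity of $\mathcal F_{m(\alpha)}$ give one inclusion. For $m=m(\alpha)$, the policies of Theorem 2 are $(C,\alpha)$-consistent in both senses, which gives the other. ∎

Equivalently, let $n$ be the least depth in the support of $q\in\mathcal H$. Then $q$ is attainable exactly when $\alpha\ge n/(2n-1)$, read as $1/2$ for $n=\infty$.

### 4.2 Revisiting Example 1

Adoption is weakly dominant. The set $\mathcal H$ consists of the distributions that avoid outcomes with exactly one non-adopter, and $Z^i=\{1\}$. We claim that in both regimes $\mathcal F_m$ consists of the distributions on outcomes with either no non-adopters or more than $m$.

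Assume this for levels below $m$. Universal adoption and the deviations $(i,0)$ then have depth at least $m$. So a tremble that counts at level $m$ only switches firms to adoption, and it reduces the number of non-adopters from $j$ to some $j'\ge1$. It exposes the outcome exactly when $(j-j'+1)j'\le m$. The left side is at least $j$, with equality at $j'=1$. This proves the claim.

Universal non-adoption therefore has depth $N$. For the budgets of Theorem 3 it is attainable if and only if $\alpha\ge N/(2N-1)$. Every threshold allowed by that theorem thus occurs.

### 4.3 The effect of a single action change

**Example 2.** Two players have actions $\{0,1,2\}$ and Bernoulli payoffs with the following means, in thirds.

| | 0 | 1 | 2 |
|---|---|---|---|
| **0** | 2, 2 | 2, 1 | 2, 2 |
| **1** | 2, 2 | 1, 2 | 2, 1 |
| **2** | 2, 2 | 2, 2 | 2, 2 |

**Proposition 2.** *In Example 2, the point mass at $(0,2)$ is attainable for every $\alpha\in[1/2,1)$ when $C\equiv0$. When $C\equiv1$, it is attainable if and only if $\alpha\ge4/7$.*

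*Proof.* Action 0 always gives the highest payoff, so $\mathcal H$ is the simplex on $\{00,10,20,02,22,21\}$. Also $Z^1=\{0,2\}$ and $Z^2=\{0\}$. The tremble $21\to01$ exposes $21$ at level 2. The other five outcomes are closed under trembles to binding actions, so their static depth is infinite.

In the dynamic regime, levels 2 and 3 involve only items of depth one and give the same face. The row player's deviation to 1 has zero gain on this face, so its depth is 2. The tremble $02\to12$ then exposes $02$ at level 4. Now apply Theorem 3. ∎

Intuitively, against a static benchmark the row player can build a reserve against action 1 by playing $(2,1)$ early on. A benchmark with one change can skip those periods.

## 5 Social efficiency of outcomes

Under the assumptions of Theorem 3, the worst long-run average of a welfare function $\mathrm{SW}$ over consistent profiles is $\min_{q\in\mathcal F_{m(\alpha)}}\mathbb E_q\mathrm{SW}$. The price of anarchy is thus a step function of $\alpha$.

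Consider a second-price auction with values $v_1>\dots>v_N>0$, uniform tie-breaking, and a finite set of bids that contains $0$ and all the values. Utilities are rescaled affinely into $(0,1)$ and observed with noise at every outcome. Welfare is the expected value of the winner.

**Corollary 1.** *If all bidders are $(C,\alpha)$-consistent, in either sense, for some $C$ and some $\alpha\in[1/2,2/3)$, then expected average welfare tends to $v_1$. For $\alpha\in[2/3,1)$ and budgets as in Theorem 3, the price of anarchy is $v_1/v_N$.*

*Proof.* Truthful bidding is weakly dominant. Hence it is binding, and $\mathcal H$ is the simplex on the pure Nash equilibria.

Let $a$ be a pure equilibrium in which some $j\ne1$ wins with positive probability. Her utility is non-negative, so all other bids are at most $v_j$. At $b=(v_j,a^{-j})$, bidder 1 wins with probability at most $1/2$, although she could win surely at price $v_j<v_1$. So $b$ has depth one, and $a\in E_2$. Consistency for any budget implies consistency for $C\equiv 0$, so Theorem 1 gives the first claim.

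For the second claim, Theorem 3 makes attainable the equilibrium in which bidder $N$ bids $v_1$ and all others bid $0$. ∎

## 6 Concluding remarks

**Summary and implications.** With noisy bandit feedback and $T^{o(1)}$ benchmark changes, the whole Hannan set survives in every game exactly when the regret exponent is at least $2/3$. Below that exponent, worst-case guarantees alone can select among equilibria, and so can the choice between static and dynamic benchmarks.

**Future research directions.** Our bounds need not match in two cases. For polynomial budgets, Theorems 1 and 2 both apply, but their rates differ by a power of $C_T$. For consistency in mean with $1\le C_T\le T^{o(1)}$, they only place the attainable set between the dynamic and the static face. It would also be natural to develop the hierarchy for internal regret and correlated equilibria.

## References

- Audibert, J.-Y., and S. Bubeck (2010). Regret bounds and minimax policies under partial monitoring. *JMLR* 11.
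- Auer, P., N. Cesa-Bianchi, Y. Freund, and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Bartók, G., D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.* 39.
- Crippa, L., Y. Gur, and B. Light (2025). Equilibria under dynamic benchmark consistency in non-stationary multi-agent systems. arXiv:2501.11897.
- Dhillon, A., and J.-F. Mertens (1996). Perfect correlated equilibria. *J. Econ. Theory* 68.
- Feng, Z., G. Guruganesh, C. Liaw, A. Mehta, and A. Sethi (2021). Convergence analysis of no-regret bidding algorithms in repeated auctions. arXiv:2009.06136.
- Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Giannou, A., E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos (2021). Survival of the strictest. arXiv:2101.04667.
- Kolumbus, Y., and N. Nisan (2022). Auctions between regret-minimizing agents. arXiv:2110.11855.
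- Monnot, B., and G. Piliouras (2017). Limits and limitations of no-regret learning in games. *Knowl. Eng. Rev.* 32.
- Myerson, R. (1986). Acceptable and predominant correlated equilibria. *Int. J. Game Theory* 15.
- Nau, R., and K. McCardle (1990). Coherent behavior in noncooperative games. *J. Econ. Theory* 50.
- *Off-path experimentation and equilibrium selection* (2026). arXiv:2612.39646.
- Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. *Int. J. Game Theory* 4.

# Appendix

## A Proof of Theorem 1

### A.1 Preliminaries

Put $g=T^\alpha\ge\sqrt T$ and $W_n=g^{2-1/n}$, so that $W_1=g$. Write $X\preceq W$ if $\mathbb P(X>T^\varepsilon W)\to0$ for every $\varepsilon>0$. If the policies are consistent only in mean, we work in the static regime.

Let $p^i_t$ be player $i$'s mixed action in period $t$. Given the joint history of all actions and payoffs, $a_t$ has law $p_t=\bigotimes_ip^i_t$. Let $M_t(a)$ count the plays of $a$ up to time $t$, and let $R^j_x(t)=\sum_{s\le t}r^j_x(a_s)$.

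A *tilt* consists of a deviation $(i,z)$ and numbers $\theta_t\in[0,v]$ determined by the joint history before $t$. Whenever $i$ plays $z$, her payoff law $F$ is replaced by the law with density
$$1+\theta_t\,\frac{y-u^i(a_t)}{\mathrm{Var}(F)}$$
with respect to $F$. This raises the mean by $\theta_t$, and the new law has $\chi^2$-divergence at most $\theta_t^2/v$ from $F$. By the chain rule, the tilted law $\tilde{\mathbb P}$ of the joint history satisfies
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\frac1v\,\tilde{\mathbb E}\sum_tp^i_t(z)\,\theta_t^2.\tag{1}$$
The cumulative gains computed with the tilted means are $\tilde R^j_x=R^j_x$ for $j\ne i$, and
$$\tilde R^i_x(t)=R^i_x(t)+\sum_{s\le t}\theta_s\big(\mathbf 1\{x=z\}-\mathbf 1\{a^i_s=z\}\big).\tag{2}$$

**Lemma 1.** *The following hold under any sequence of tilts, one for each $T$, including the zero tilt.*

*(a) For consistent policies, $\max_t\tilde R^j_x(t)\preceq g$ for all $j,x$. In the dynamic regime, also $\max_{s\le t}\big[\tilde R^j_{x'}(s)+\tilde R^j_x(t)-\tilde R^j_x(s)\big]\preceq g$ for all $j,x,x'$.*

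*(b) Assume either notion of consistency. Let $\lambda\ge0$ be fixed, let $\rho\le T$ be a stopping time, and let $W\ge g$ be deterministic. If $X=\sum_{j,x}\lambda^j_x\tilde R^j_x(\rho)\ge-\kappa W$ surely, then $X\preceq W$.*

*Proof.* An adversary for player $j$ can simulate the tilted game. It draws $a^{-j}_t$, and then draws each $y_t(x)$ from the law that $j$ would face on playing $x$. After seeing $a^j_t$, it draws the other players' payoffs. It therefore knows the joint history.

The realized regret against $x$ differs from $\tilde R^j_x$ by a martingale with bounded increments. By Doob's inequality, the maximal absolute difference is $\preceq\sqrt T\le g$. Moreover, the adversary can freeze all regrets at any stopping time by paying zero from then on.

For (a), stop when the realized version of the quantity first exceeds $T^\varepsilon g$, and apply Definition 1. For consistent policies, (b) follows from (a). Under consistency in mean, stopping at $\rho$ gives $\tilde{\mathbb E}X\le T^{o(1)}g$, and Markov's inequality applies to $X+\kappa W$. ∎

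**Lemma 2.** *If $f:A\to\mathbb R$ has $\mathbb E_qf\le0$ for all $q\in\mathcal F_m$, then there are $\lambda\ge0$ and $\lambda_0\ge0$ with*
$$f(a)\le\sum_{j,x}\lambda^j_xr^j_x(a)+\lambda_0\mathbf 1\{a\in E_m\}\quad\text{for all }a.$$

*Proof.* Apply Farkas' lemma to the cone of vectors $q\ge0$ with $q(E_m)\le0$ and $r^j_x(q)\le0$ for all $(j,x)$. Its non-zero elements are the positive multiples of points of $\mathcal F_m$. ∎

**Lemma 3.** *For $W\ge1$, we have $M_T(a)\preceq W$ if and only if $\sum_tp_t(a)\preceq W$.*

*Proof.* Both processes have increments in $[0,1]$, and they have equal expectations at every stopping time. Stop when one of them first exceeds $T^\varepsilon W$, and apply Markov's inequality to the other. ∎

### A.2 Forced experimentation

**Lemma 4.** *Let $U$ and $W$ be powers of $T$ with $g\le U\le W$. Suppose that either*

*(i) $z\in Z^i$ and $U=g$; or*

*(ii) the policies are consistent in the dynamic regime, $Z^i\ne\emptyset$, and $\max_t(-R^i_z(t))\preceq U$.*

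*Then $\#\{t:p^i_t(z)\le W/(gU)\}\preceq W$.*

*Proof.* Let $\tau=W/(gU)$, and call period $t$ *blind* if $p^i_t(z)\le\tau$. Fix $\varepsilon>0$ and let $K=\lceil T^{5\varepsilon}W\rceil$. Let $G$ be the event that at least $K$ periods are blind. We show that $\mathbb P(G)\to0$. We may assume $K\le T$, and then $\tau\le T^{-5\varepsilon}$.

Put $B=\lceil U/g\rceil$ and $K'=\lfloor K/B\rfloor$. Then
$$K'\ge T^{5\varepsilon}\tau g^2/4\ge T^{5\varepsilon}g/4 .$$
For $l\le B$, *block $l$* consists of the blind periods numbered $(l-1)K'+1,\dots,lK'$. If the block is completed, let $t_l$ be its last period, and set $t_0=0$.

Let $\mathbb P_l$ be the law obtained by tilting $(i,z)$ during block $l$ by
$$\theta=T^{2\varepsilon}g/K'\le4T^{-3\varepsilon}.$$
By (1), $\mathrm{KL}(\mathbb P_l\|\mathbb P)\le K'\tau\theta^2/v\le4T^{-\varepsilon}/v$. By Pinsker's inequality, the total variation distance between $\mathbb P_l$ and $\mathbb P$ tends to zero, uniformly in $l$.

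Let $Q(t)$ be $\theta$ times the number of plays of $z$ in block $l$ up to time $t$. Then $\mathbb E_lQ(T)\le\theta\tau K'\le T^{-3\varepsilon}g$, so $\mathbb P_l(Q(T)<g)\to1$.

**Case (i).** Here $B=1$ and $K'=K$. Lemma 2, with $m=1$ and $f=-r^i_z$, yields weights $\lambda\ge 0$ with $\lambda^i_z\ge1$ and $\sum\lambda^j_xr^j_x(a)\ge0$ for all $a$. Let $\rho$ be the first time that $Q\ge g$, or $T$ if there is none. By (2),
$$X=\sum\lambda^j_x\tilde R^j_x(\rho)\ \ge\ \theta\cdot\#\{\text{tilted periods up to }\rho\}-\kappa g .$$
Thus $X\ge-\kappa g$ surely, while $X\ge(T^{2\varepsilon}-\kappa)g$ on $G\cap\{Q(T)<g\}$. Lemma 1(b) gives $\mathbb P_1(G)\to0$, and hence $\mathbb P(G)\to0$.

**Case (ii).** Fix $z_0\in Z^i$. Lemma 2 with $m=1$ and $f=-r^i_{z_0}$, together with Lemma 1(a), gives $\max_t(-R^i_{z_0}(t))\preceq g$. The one-change bound in Lemma 1(a) then gives $\max_{s\le t}[R^i_z(t)-R^i_z(s)]\preceq g$.

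Let $\Delta_l=R^i_z(t_l)-R^i_z(t_{l-1})$. On $G$, outside an event of vanishing $\mathbb P$-probability, we have
$$R^i_{z_0}(t_{l-1})\ge-T^\varepsilon g\ \text{ and }\ \Delta_l\le T^\varepsilon g\ \text{ for all }l,\qquad\sum_{l\le B}\Delta_l\ge-T^\varepsilon U\ge-BT^\varepsilon g.$$
The bounds on the increments force at least half of them to satisfy $\Delta_l\ge-3T^\varepsilon g$.

Let $G_l$ be the event that block $l$ is completed, $R^i_{z_0}(t_{l-1})\ge-T^\varepsilon g$, and $\Delta_l\ge-3T^\varepsilon g$. By averaging, some deterministic $l=l(T)$ has $\mathbb P(G_l)\ge\mathbb P(G)/2-o(1)$. For this tilt, on $G_l\cap\{Q(T)<g\}$, equation (2) gives
$$\tilde R^i_{z_0}(t_{l-1})+\tilde R^i_z(t_l)-\tilde R^i_z(t_{l-1})\ge(T^{2\varepsilon}-4T^\varepsilon-1)\,g.$$
By Lemma 1(a), $\mathbb P_l(G_l)\to0$. Hence $\mathbb P(G_l)\to0$ and $\mathbb P(G)\to0$. ∎

### A.3 Induction on depth

We prove the following by induction on $m$.

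- $(\mathrm A_m)$ If $n(a)\le m$, then $M_T(a)\preceq W_m$.
- $(\mathrm B_m)$ If the policies are consistent and $n(i,z)\le m$, then $\max_t(-R^i_z(t))\preceq W_m$.

**Step 1: $M_T(E_m)\preceq W_m$.** This is trivial for $m=1$. For $m\ge2$, let $a\in E_m$ be exposed by a tremble $b$ with $|J|=k$. Let $l\le m/(k+1)$ be the largest depth of its items. For $i\in J$, set
$$U_i=W_{n(i,b^i)},\qquad\tau_i=W_m/(gU_i).$$
Lemma 4 applies to $(i,b^i)$ with $U=U_i$ and $W=W_m$. Case (i) applies if the depth is one. Otherwise the regime is dynamic and $Z^i\neq\emptyset$, so case (ii) applies by the induction hypothesis.

Hence the number of periods in which $p^i_t(b^i)\le\tau_i$ for some $i\in J$ is $\preceq W_m$. In every other period, $p_t(b)\ge p_t(a)\prod_{i\in J}\tau_i$. By Lemma 3 and the induction hypothesis, the sum of $p_t(a)$ over these other periods is
$$\preceq\ \frac{W_{n(b)}}{\prod_{i\in J}\tau_i}=\frac{g^{2k}\,W_l}{W_m^k}=g^{2-1/l+k/m}\le W_m .$$
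The first equality holds because at least $k$ of the $k+1$ items have depth one. The inequality holds because $(k+1)/m\le1/l$. Lemma 3 now gives $M_T(a)\preceq W_m$.

**Step 2: $(\mathrm A_m)$ and $(\mathrm B_m)$.** Let $n(a)\le m$, and apply Lemma 2 to the indicator of $a$. Let $\rho$ be the first time that $M_t(E_m)\ge T^\varepsilon W_m$, or $T$ if there is none. Then
$$0\le M_\rho(a)\le X+\lambda_0M_\rho(E_m),\qquad X=\sum\lambda^j_xR^j_x(\rho).$$
So $X\ge-\kappa T^\varepsilon W_m$ surely, and Lemma 1(b) gives $M_\rho(a)\preceq T^\varepsilon W_m$. By Step 1, $\mathbb P(\rho=T)\to1$. As $\varepsilon$ is arbitrary, $(\mathrm A_m)$ follows.

For $(\mathrm B_m)$, apply Lemma 2 to $f=-r^i_z$, sum over periods, and use Step 1 and Lemma 1(a).

**Conclusion.** Part 1 is $(\mathrm A_n)$. For part 2, take $m=m(\alpha)$; if this is infinite, take instead a finite $m$ with $\mathcal F_m=\mathcal F_\infty$. Then $\alpha<m/(2m-1)$, so $W_m\le T^{1-\varepsilon}$ for some $\varepsilon>0$. Thus $\hat\delta_T(E_m)\to0$ in probability and in mean.

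For consistent policies, Lemma 1(a) shows that the positive part of each $r^i_z(\hat\delta_T)$ tends to zero in probability. Under consistency in mean, $r^i_z(\bar\delta_T)\le o(1)$. In either case, compactness of $\Delta(A)$ shows that $\mathcal F_m$ is non-empty and gives the stated convergence. ∎

## B Proof of Theorem 2

Throughout, $T$ is large. Put
$$D=C_T+1,\qquad L=T/D,\qquad h=L^{\alpha_m},\qquad\ell=\log T,\qquad\eta=1/\ell .$$
Then $h^{3/2}\le L\le h^2$, and $L$ grows polynomially in $T$. The regret bound to be proved is $\kappa\ell^6Dh$.

Let $w_n=\min\{L,h^{2-1/n}\}$, and write $w(a)=w_{n(a)}$ and $w(i,z)=w_{n(i,z)}$. We have $w_1=h$, and $w_n=L$ for $n\ge m+1$. In particular, $w=L$ on the support of $q^*$.

### Part I: The distribution to be scheduled

Let $q^{(1)}$ be uniform on $A$. For $n\ge2$, let $q^{(n)}$ be a relative interior point of $\mathcal F_{n-1}$, where $\infty-1=\infty$. Then $q^{(n)}(a)>0$ exactly when $n(a)\ge n$. For $n\ge2$ we also have $r^i_z(q^{(n)})\le0$, with strict inequality exactly when $n(i,z)\ge n$.

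Let $\mu$ be the normalization of
$$q^*+\eta\sum_n\frac{w_n}{L}\,q^{(n)},$$
where $n$ ranges over $1$ and the finitely many depths that occur. Then
$$\frac{\eta\,w(a)}{\kappa L}\le\mu(a)\le\frac{\kappa\,w(a)}L,\qquad r^i_z(\mu)\le\frac{\kappa h}L-\frac{\eta\,w(i,z)}{\kappa L}.\tag{3}$$

Define a stochastic matrix $P$ on $A$ as follows. From $a$, each player $i$ independently moves to each monitored action $z\ne a^i$ with probability
$$\tau^i_z(a)=\frac{\eta^2\,w(a)}{h\,w(i,z)}\le\eta^2,$$
and otherwise keeps $a^i$. We claim that
$$w(a)P(a,b)\le\eta^2w(b)\quad\text{for all }b\ne a.\tag{4}$$

We may assume that $b$ is a tremble from $a$, with $|J|=k$. Write $w=h^{2-e}$, where $e=\max\{1/n,e_0\}$ and $e_0=2-1/\alpha_m\in[0,1/2]$. Since $P(a,b)\le\prod_{i\in J}\tau^i_{b^i}(a)$, comparing powers of $h$ shows that (4) follows from
$$(k+1)\,e(a)+\sum_{\text{items}}\big(1-e(\text{item})\big)\ge1 .$$
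If two items have depth at least two, each contributes at least $1/2$, and the inequality holds. Otherwise, let $l$ be the largest depth of an item. The sum over items is then $1-\max\{1/l,e_0\}$. Definition 2 gives $n(a)\le(k+1)l$, so $(k+1)e(a)\ge\max\{1/l,e_0\}$. This proves (4).

Equip row vectors with the norm $\|x\|=\max_a|x(a)|L/w(a)$. By (4) and $1-P(a,a)\le\kappa\eta^2$, the map $x\mapsto x(P-\mathrm{Id})$ has norm at most $\kappa\eta^2$. Hence $P$ is invertible, and $\nu=\mu P^{-1}$ satisfies $\|\nu-\mu\|\le\kappa\eta^2$. The lower bound in (3) shows that $\nu\ge0$. As $P$ preserves total mass,
$$\nu\in\Delta(A),\qquad\nu P=\mu,\qquad\nu(a)\le\kappa\,w(a)/L.\tag{5}$$

### Part II: Policy design

A *schedule* for $q\in\Delta(A)$ is a sequence of outcomes in which each $a$ occurs $q(a)|I|\pm2|A|$ times in every interval $I$. One is obtained by always choosing an outcome that is furthest behind its quota. No outcome then gets a full unit ahead, so none falls $|A|$ units behind.

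The cooperative plan has two phases.

1. For the first $T_0=\lfloor\eta Dh^{3/2}\rfloor\le\eta T$ periods, the players follow a schedule for a relative interior point $q^\circ$ of $\mathcal H$. Each player instead plays uniformly with probability $h^{-1/2}$.
2. Afterwards they follow a schedule for $\nu$ and move away from the scheduled outcome as in $P$. Each player instead plays uniformly with probability $\gamma=\ell^6h/L=o(1)$.

The plan prescribes deterministic mixed actions $p^i_t$, with $1/p^i_t(z)\le\kappa h$ throughout. Let $p_t=\bigotimes_ip^i_t$. For each action $z$ and interval $I$, player $i$ computes
$$\hat r_t(z)=y_t(a^i_t)\Big(\frac{\mathbf 1\{a^i_t=z\}}{p^i_t(z)}-1\Big),\qquad V(I,z)=\sum_{t\in I}\frac1{p^i_t(z)},$$
and the threshold $\beta(I,z)=\kappa_0\ell\big(\sqrt{V(I,z)}+h\big)$, where $\kappa_0$ is a large constant. She raises an alarm as soon as some $z$ and some elapsed interval $I$ satisfy
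$$\sum_{t\in I}\big(\hat r_t(z)-r^i_z(p_t)\big)>\beta(I,z).$$
After an alarm, she runs the policy of Fact 1 for the remaining periods.

### Part III: Analysis

We use Freedman's (1975) inequality. For martingale differences bounded by $b$, with conditional variances summing to at most $V$, the sum exceeds $\beta$ in absolute value with probability at most $2\exp\big(-\beta^2/(2V+2b\beta/3)\big)$. For $b=\kappa h$, $V=V(I,z)$ and $\beta=\beta(I,z)$, this is at most $2T^{-4}$ when $\kappa_0$ is large. There are at most $\kappa T^2$ pairs $(I,z)$.

**Joint play.** If all players follow the plan, the variables $\hat r_t(z)-r^i_z(p_t)$ are independent over time and centered, with variance at most $1/p^i_t(z)$. So an alarm has probability at most $\kappa T^{-2}$. By (5), the average of $p_t$ is $\mu+o(1)=q^*+o(1)$. Hence $\hat\delta_T\to q^*$ in probability.

**Regret against an adversary.** Up to and including the alarm period,
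$$\hat r_t(z)-\big(y_t(z)-y_t(a^i_t)\big)=y_t(z)\Big(\frac{\mathbf 1\{a^i_t=z\}}{p^i_t(z)}-1\Big)$$
is a martingale difference with conditional variance at most $1/p^i_t(z)$. Set it to zero afterwards. With probability at least $1-\kappa T^{-2}$, every $z$ and every interval $I$ that ends before the alarm therefore satisfy
$$\sum_{t\in I}\big(y_t(z)-y_t(a^i_t)\big)\le\sum_{t\in I}r^i_z(p_t)+2\beta(I,z).\tag{6}$$
By Fact 1, the alarm period and all later periods contribute at most $\kappa\ell\sqrt{DT}\le\kappa\ell Dh$, with probability at least $1-T^{-2}$.

Fix $x\in\mathcal S(C_T)$. Split the periods before the alarm into at most $D+1$ intervals, each lying within one phase and each with $x$ constant. We bound the right side of (6) for three kinds of interval.

*First phase.* Here $\sum_Ir^i_z(p_t)\le|I|\big(r^i_z(q^\circ)+\kappa h^{-1/2}\big)+\kappa$ and $V(I,z)\le\kappa|I|h^{1/2}$. By the Cauchy–Schwarz inequality and $T_0\le Dh^{3/2}$, these intervals contribute at most
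$$\kappa\ell Dh+\sum_tr^i_{x_t}(q^\circ),\tag{7}$$
where the sum runs over their periods. Every term of this sum is non-positive.

*Second phase, monitored action.* Put $s=|I|w(i,z)/L$. By (3) and (5), for every action $z$,
$$\sum_{t\in I}r^i_z(p_t)\le\kappa\gamma|I|-\eta s/\kappa+\kappa.\tag{8}$$
If $(i,z)$ is monitored, then $p^i_t(z)\ge\tau^i_z(a)/2$ whenever $a$ is scheduled, including when $z=a^i$. Hence
$$V(I,z)\le\sum_a\frac{2\nu(a)|I|}{\tau^i_z(a)}+\kappa h\le\frac{\kappa sh}{\eta^2}+\kappa h .$$
Maximizing over $s\ge0$ gives $\kappa\ell\sqrt{sh}/\eta-\eta s/\kappa\le\kappa\ell^5h$. These intervals thus contribute at most $\kappa\gamma T+\kappa\ell^5Dh\le\kappa\ell^6Dh$.

*Second phase, unmonitored action.* Here $V(I,z)\le\kappa|I|/\gamma$. By (8) and the Cauchy–Schwarz inequality, these intervals contribute at most $\kappa\ell^6Dh$ plus
$$\kappa\ell\sqrt{DT/\gamma}=\frac{\kappa DL}{\ell^2\sqrt h}\le\frac{\kappa Dh^{3/2}}{\ell^2}\le\frac{\kappa T_0}{\ell}.\tag{9}$$
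If such an interval exists, then the first phase was completed, and $x$ never uses an action of $Z^i$. Indeed, in the static regime $x$ is constant, and in the dynamic regime $Z^i=\emptyset$. The sum in (7) is then at most $-T_0/\kappa$, which absorbs (9).

Adding the contributions bounds the regret by $\kappa\ell^6Dh$, simultaneously for all $x\in\mathcal S(C_T)$. ∎

## C Proof of Proposition 1

The players follow a schedule $(\bar a_t)$ for $q$, and each instead plays uniformly with probability $T^{-1/2}$. Player $i$ records
$$X_t=\frac{\mathbf 1\{y_t(a^i_t)\ne u^i(a^i_t,\bar a^{-i}_t)\}}{p^i_t(a^i_t)}\in[0,b],\qquad b=|A^i|\sqrt T .$$
She raises an alarm, and switches to the policy of Fact 1, once $\sum_tX_t>b\log T$. Given the past and $y_t$, the mean of $X_t$ is the number $d_t$ of actions $z$ with $y_t(z)\ne u^i(z,\bar a^{-i}_t)$.

If all players follow the plan, then $\mathbb E\sum_tX_t\le Nb$. By Markov's inequality the probability of an alarm vanishes, so $\bar\delta_T\to q$.

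Against any adversary, $\exp\big(\sum_{s\le t}(d_s/2-X_s)/b\big)$, stopped at the alarm, is a supermartingale, because $e^{-x}\le1-x/2$ on $[0,1]$. So with probability at least $1-T^{-2}$, we have $\sum d_t\le6b\log T$ before the alarm. By a Chernoff bound, with probability at least $1-\kappa T^{-2}$ the player leaves the schedule at most $2\sqrt T$ times before the alarm.

In every period before the alarm in which $d_t=0$ and she follows the schedule, her regret increment is $r^i_{x_t}(\bar a_t)$. Since $q\in\mathcal H$, these quantities sum to at most $\kappa(C_T+1)$ over any initial segment. Her regret before the alarm is therefore at most $\kappa(C_T+1)+\kappa\sqrt T\log T$, and Fact 1 bounds the rest. ∎
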